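\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\mesh}{\mathscr{T}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bsa}{\boldsymbol{a}}
\newcommand{\bse}{\boldsymbol{e}}
\newcommand{\bsk}{\boldsymbol{k}}
\newcommand{\bsy}{\boldsymbol{y}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}

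\title{Sampled two-grid methods for elliptic eigenvalue problems:
Optimal randomised algorithms and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-grid method improves a coarse finite element eigenvalue by one linear solve on a
fine mesh. We show that this solve can be replaced by random walks on the mesh hierarchy,
each of bounded expected cost, in any dimension $d$ and for any piecewise H\"older
continuous, uniformly positive diffusion coefficient. On a convex polytope, with a globally
$t$-H\"older diffusion coefficient ($0<t\le1$), every fixed Dirichlet eigenvalue can then be
computed with root-mean-square error $O(n^{-2t/d-1/2})$ in $n$ expected operations, if
element integrals have unit cost. From point values alone the error is $O(n^{-t/d-1/2})$,
for unit density and a $t$-H\"older potential. No spectral gap is assumed. For the smallest
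eigenvalue both rates are optimal, and the best deterministic rates are worse by exactly
$n^{1/2}$. As an application, for affine random coefficients whose terms decay like
$j^{-\theta}$ with $\theta>1$ (in the Lipschitz norm for the diffusion coefficient), the
expected smallest eigenvalue can be computed from element integrals to accuracy
$\varepsilon$ at cost $O(\varepsilon^{-2/3-\delta})$ for $d=2$ and
$O(\varepsilon^{-6/7-\delta})$ for $d=3$, for any $\delta>0$. These exponents are optimal
up to $\delta$, and are smaller than that of a single solve on the finest mesh of a
multilevel method.
\end{abstract}

\section{Introduction}

The subject of this paper is the cost of computing eigenvalues of the elliptic
eigenvalue problem (EVP)
\begin{equation}\label{eq:evp}
-\nabla\cdot(a\nabla u)+b\,u=\lambda\,c\,u\quad\text{in }D\subset\R^d,
\qquad u=0\quad\text{on }\partial D,
\end{equation}
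and, when $a$ and $b$ are random, of computing the expectation of the smallest one.

For convex $D$ and Lipschitz $a$, linear finite elements (FE) with meshwidth $h$ give an
eigenvalue error of order $h^2$. One solve with accuracy $\varepsilon$ therefore costs
at least $\varepsilon^{-d/2}$, and this is the usual benchmark for fast methods. Two-grid
methods \cite{XZ,HC,YB} reduce the EVP to a coarse eigensolve and one fine linear solve,
and numerical upscaling \cite{MP} splits the fine computation into independent problems.
For random coefficients and $d\le3$, Gilbert and Scheichl \cite{GS1,GS2} combine two-grid
methods with multilevel quasi-Monte Carlo quadrature, building on \cite{GGKSS}. Their cost
bound is at best $\varepsilon^{-\max(1,d/2)-p/(2-p)}$, where $p<1$ is the summability
exponent of the coefficient expansion. Multilevel Smolyak and multi-index methods for
source problems \cite{ZDS,DFS}, and recent multilevel methods for nonlinear EVPs \cite{DL},
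also solve at least one problem on the whole of the finest mesh.

We show that a randomised algorithm need not do so, and we determine how much it can save.
Our main result, Theorem~\ref{thm:main}, holds on any Lipschitz polytope, for bounded $b,c$
and piecewise $t$-H\"older $a$. It thus allows re-entrant corners, and jumps such as those
in the island example of \cite{GS2}. For the smallest eigenvalue it reads as follows.
Given a sufficiently accurate FE eigenpair $(\lambda_H,u_H)$ on a mesh of width $H$, one
can compute $\widehat\lambda$ with
\begin{equation}\label{eq:intro}
\big(\E|\widehat\lambda-\lambda|^2\big)^{1/2}\lesssim
\frac{\lambda_H-\lambda+H^{2t}}{\sqrt n}
\qquad\text{at expected cost }O(H^{-d}+n).
\end{equation}
Here $\lambda$ is the eigenvalue of the differential operator, so there is no fine-mesh bias.
The discretisation error can be sampled as cheaply as an integral, although it depends on
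the coefficients in a nonlinear and nonlocal way.

Taking $n\eqsim H^{-d}$ gains half an order of convergence for a constant factor in cost.
On a convex polytope with globally $t$-H\"older $a$, nothing more can be gained.
Theorems~\ref{thm:rates} and~\ref{thm:lower} show that the smallest worst-case error for
$\lambda_1$ that is achievable with $n$ operations has exactly the following order.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc}
Access to the coefficients & deterministic & randomised\\\hline
element integrals & $n^{-2t/d}$ & $n^{-2t/d-1/2}$\\
point values ($c\equiv1$, $b$ also $t$-H\"older) & $n^{-t/d}$ & $n^{-t/d-1/2}$
\end{tabular}
\end{center}
The upper bounds count all arithmetic and hold for every fixed eigenvalue, simple or not.
Theorem~\ref{thm:mean} transfers the randomised rate in the first row to the expected
smallest eigenvalue. Under the assumptions of \cite{GS1,GS2}, on a convex polytope, the cost
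exponent drops to $2/3+\delta$ for $d=2$ and to $6/7+\delta$ for $d=3$.

The closest earlier results that we know concern $-\Delta+b$ with point values of $b$.
Papageorgiou and Wo\'zniakowski \cite{PW} showed that for $d=1$ and $b\in C^2$ randomisation
reduces the number of function values from $\varepsilon^{-1/2}$ to $\varepsilon^{-2/5}$.
Their arithmetic cost remains $\varepsilon^{-1/2}\log\varepsilon^{-1}$. Papageorgiou \cite{P}
treated $b\in C^1$ on the cube, with a randomised algorithm that uses an optimal number of
function values when $d\le2$. These algorithms sample the first-order perturbation term and
neglect the rest. For $b\in C^1$ our results give the sharp total cost
$\varepsilon^{-2d/(d+2)}$ in all dimensions. Heinrich \cite{Hei} studied the randomised
information complexity of source problems with a fixed operator.

To go beyond first order we must sample the inverse of the operator itself. We use the
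random walks of von Neumann and Ulam \cite{FL}, applied to a residual as in Halton's
sequential Monte Carlo method \cite{Hal}, in the multilevel frame that underlies the BPX
preconditioner \cite{BPX,Osw}. Good conditioning is not enough for this. The variance of such
walks is governed by the absolute values of the entries of the iteration matrix, and can be
infinite for a contraction \cite{JML}. The key step is Lemma~\ref{lem:band}. We split each
path at its coarsest node, and find that a block of $p$ steps between nearby levels loses only a
polynomial factor, which the contraction absorbs. This estimate is an analogue of Haagerup's
inequality for free groups \cite{Haa}.

The results concern asymptotic complexity. The block length is a constant, but the cost of
a block grows very rapidly with it, and we make no claim of practical efficiency. The lower
bounds are worst-case statements over H\"older classes.

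Section~\ref{sec:background} fixes the setting. Section~\ref{sec:walks} constructs the
random walks, and Section~\ref{sec:alg} presents the algorithm with its error and cost.
Lower bounds are proved in Section~\ref{sec:lower}, and random coefficients are treated in
Section~\ref{sec:mean}. Two auxiliary results are proved in the appendices.

\section{Mathematical background}\label{sec:background}

Let $D\subset\R^d$, $d\ge1$, be a bounded, connected Lipschitz polytope with a conforming
simplicial mesh $\mesh_0$. Fix $t\in(0,1]$ and $\kappa\ge2$. The first assumption below is
in force throughout. The second is used only where stated.

\begin{assumption}\label{A1}
The coefficients satisfy $\kappa^{-1}\le a,c\le\kappa$ and $0\le b\le\kappa$, and
$|a(x)-a(x')|\le\kappa|x-x'|^t$ whenever $x,x'$ lie inside the same element of $\mesh_0$.
\end{assumption}

\begin{assumption}\label{A2}
In addition, $D$ is convex and the H\"older bound holds for all $x,x'\in D$.
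\end{assumption}

Constants, including those hidden in $\lesssim$, $\eqsim$ and $O(\cdot)$, may depend on
$\mesh_0$, $t$, $\kappa$ and on the fixed parameters of a statement, such as $k$, $m$ and
$\rho$ below. They do not depend on the coefficients in any other way. The algorithms may
use these constants.

\subsection{Variational eigenvalue problems}

Let $V=H^1_0(D)$ with $\|v\|_V=\|\nabla v\|_{L^2}$, and let
\[
\cA(v,w)=\int_D a\nabla v\cdot\nabla w+b\,vw,\qquad \cM(v,w)=\int_D c\,vw,
\]
with norms $\|\cdot\|_\cA$ and $\|\cdot\|_\cM$. The eigenvalues of \eqref{eq:evp} are
$0<\lambda_1<\lambda_2\le\lambda_3\le\cdots$, with $\cM$-orthonormal eigenfunctions $u_k$. By the
min-max principle they lie between constant multiples of the Dirichlet eigenvalues of the
Laplacian. The solution operator $T$, defined by $\cA(Tf,\cdot)=\cM(f,\cdot)$, has
eigenvalues $1/\lambda_k$.

For a subspace $U\subset V$ of dimension $m$, let $\mu_1\le\dots\le\mu_m$ be its Ritz values
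and $v_1,\dots,v_m$ its $\cM$-orthonormal Ritz vectors. We write
\begin{equation}\label{eq:res}
f_\alpha=\cM(v_\alpha,\cdot),\qquad r_\alpha=\cA(v_\alpha,\cdot)-\mu_\alpha f_\alpha,\qquad
W=\{w\in V:f_1(w)=\dots=f_m(w)=0\},
\end{equation}
and $e(U)=\sum_{\alpha\le m}(\mu_\alpha-\lambda_\alpha)\ge0$.

\begin{lemma}\label{lem:ritz}
If $e(U)\le1$, then $\|r_\alpha\|_{V^*}^2\lesssim e(U)$, and
$\cA(w,w)\ge(\lambda_{m+1}-Ce(U))\|w\|_\cM^2$ for all $w\in W$.
\end{lemma}

\begin{proof}
We have $r_\alpha=\cA(v_\alpha-\mu_\alpha Tv_\alpha,\cdot)$ and
\[
0\le\|v_\alpha-\mu_\alpha Tv_\alpha\|_\cA^2
=\mu_\alpha^2\big(\cM(Tv_\alpha,v_\alpha)-1/\mu_\alpha\big).
\]
Ky Fan's maximum principle gives
$\sum_\alpha\cM(Tv_\alpha,v_\alpha)\le\sum_\alpha1/\lambda_\alpha$, which proves the first
claim. If $w\in W$ and $\|w\|_\cM=1$, the same principle for $v_1,\dots,v_m,w$ gives
$\cM(Tw,w)\le1/\lambda_{m+1}+Ce(U)$. Now use $1=\cA(Tw,w)^2\le\cM(Tw,w)\cA(w,w)$.
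\end{proof}

\subsection{Finite elements and the cost model}

Let $\mesh_\ell$ be obtained from $\mesh_0$ by $\ell$ uniform Freudenthal refinements
\cite{Bey}. These meshes are nested and shape regular, with diameters $\eqsim2^{-\ell}$. The
nodes of $\mesh_{\ell+g}$ in a closed element $\tau\in\mesh_\ell$ are the points whose
barycentric coordinates are multiples of $2^{-g}$. Let $V_\ell\subset V$ be the continuous
piecewise linear FE space and $T_\ell$ the Galerkin approximation of $T$. The coarse mesh of
our method is $\mesh_L$, and $H=2^{-L}$. Finer meshes are never stored.

We work in the real number model. Arithmetic operations, comparisons, elementary functions,
rounding, memory access and uniform random numbers have unit cost. So do symmetric matrix
EVPs of bounded size, of which only logarithmically many occur per computed eigenvalue.
In particular, a point can be located in any $\mesh_\ell$ at bounded cost. The coefficients
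are accessed by queries of unit cost, in one of two ways.
\begin{itemize}
\item[(M)] A query returns the moments up to degree two of one coefficient on one element
of one mesh $\mesh_\ell$. This gives the exact element matrices, as assumed in the error
analysis of \cite{GS1,GS2}.
\item[(P)] A query returns $a(x)$ or $b(x)$ at one point. Here we assume that $c\equiv1$ and
that $b$ satisfies the same H\"older bound as $a$.
\end{itemize}
We use (M) unless (P) is mentioned. The error of a randomised algorithm is its
root-mean-square error, and its cost is the expected number of operations.

\subsection{The multilevel frame}

Let $\cI$ be the set of pairs $i=(\ell_i,x_i)$, where $\ell_i\ge0$ and $x_i$ is an interior
node of $\mesh_{\ell_i}$. Let $\psi_i$ be the corresponding hat function multiplied by
$h^{1-d/2}$, where $h=2^{-\ell_i}$. Thus
\begin{equation}\label{eq:psi}
|\psi_i|\le h^{1-d/2},\qquad|\nabla\psi_i|\lesssim h^{-d/2},\qquad|\supp\psi_i|\lesssim h^d.
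\end{equation}
Bold letters denote vectors and matrices indexed by $\cI$, and $\|\cdot\|$ is the $\ell^2$
norm or its operator norm. The projection onto the indices with $\ell_i\le\ell$ is $\Pi_\ell$.

We use the following classical fact \cite{Osw,BY}. The map
$\Psi\mb x=\sum_i\mb x_i\psi_i$ is bounded from $\ell^2(\cI)$ onto $V$, and
\begin{equation}\label{eq:frame}
\|v\|_V\eqsim\min\{\|\mb x\|:\Psi\mb x=v\}.
\end{equation}
The same holds uniformly on $V_\ell$ with $\mb x=\Pi_\ell\mb x$. Consequently, the BPX
iteration reduces the energy error of a source problem in $V_\ell$ by any fixed factor at
cost $O(2^{d\ell})$.

For $f\in V^*$ we write $\mb f=\Psi^*f=(f(\psi_i))_i$, so that $\|\mb f\|\eqsim\|f\|_{V^*}$.
A symmetric form $\cB$, viewed as an operator $V\to V^*$, has the matrix
$[\cB]=\Psi^*\cB\Psi$. This matrix is singular, but its kernel can be removed by a local
term. Let $\mb P$ be the refinement matrix, defined by
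$\psi_i=\sum_{\ell_j=\ell_i+1}\mb P_{ji}\psi_j$, and put $\mb N=\mb I-\mb P$.

\begin{lemma}\label{lem:frame}
Let $\cB$ be symmetric with $\cB(v,v)\eqsim\|v\|_V^2$, and let
$\mb B=[\cB]+\mb N\mb N^\top$. Then $\mb x\cdot\mb B\mb x\eqsim\|\mb x\|^2$, and
$\mb g\cdot\mb B^{-1}\mb f=g(\cB^{-1}f)$ for all $f,g\in V^*$.
\end{lemma}

\begin{proof}
Identify $\mb x$ with the sequence of functions $w_\ell=\sum_{\ell_i=\ell}\mb x_i\psi_i$.
Then $\|\mb x\|^2\eqsim\sum_\ell4^\ell\|w_\ell\|_{L^2}^2$, and $\mb P$ is the shift. Hence
$\mb N$ is bounded and $\Psi\mb N=0$, so $\mb N^\top$ vanishes on $(\ker\Psi)^\perp$.

If $\Psi\mb x=0$, then $\mb x=\mb N\mb y$, where $\mb y$ corresponds to the partial sums
$\sum_{l\le\ell}w_l=-\sum_{l>\ell}w_l$. Young's inequality gives
$\|\mb y\|\lesssim\|\mb x\|$. Therefore
$\|\mb x\|^2=\mb y\cdot\mb N^\top\mb x\lesssim\|\mb x\|\|\mb N^\top\mb x\|$.

So $\mb B$ is block diagonal. It equals $\mb N\mb N^\top$ on $\ker\Psi$ and $[\cB]$ on
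$(\ker\Psi)^\perp$, where \eqref{eq:frame} applies. Since $\mb f\in(\ker\Psi)^\perp$ and
$\Psi^*$ is injective, $\Psi\mb B^{-1}\mb f=\cB^{-1}f$.
\end{proof}

\section{Random walks on the mesh hierarchy}\label{sec:walks}

\subsection{Samplers}

\begin{definition}
A \emph{sampler with bound $\nu$} for a vector $\mb f$ is a procedure that returns a random
pair $(j,w)\in\cI\times\R$ with
\[
\E[w1_{j=l}]=\mb f_l,\qquad\E[w^21_{j=l}]\le\nu^2\qquad\text{for all }l\in\cI.
\]
A sampler with bound $\nu$ for a matrix $\mb S$ takes an input $i\in\cI$ and returns $(j,w)$ with
\[
\E_i[w1_{j=l}]=\mb S_{li}\quad\text{for all }i,l,\qquad
\sum_{i\in\cI}\E_i[w^21_{j=l}]\le\nu^2\quad\text{for all }l.
\]
We write $\nu(\mb f)\le\nu$ or $\nu(\mb S)\le\nu$ if we have such a sampler whose expected
cost is bounded, uniformly in $i$ and $H$, after a preprocessing step of cost $O(H^{-d})$.
\end{definition}

The cost may depend on an integer $q$ that will eventually be fixed. Constants in the bounds
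$\nu$ do not. When a draw produces no admissible index, the sampler returns $w=0$.

\begin{lemma}\label{lem:rules}
Samplers obey the following rules.
\begin{enumerate}
\item If $(j,w)$ samples $\mb f$ with bound $\nu$ and $\mb g\in\ell^2$, then $w\mb g_j$ has
mean $\mb g\cdot\mb f$ and second moment at most $\nu^2\|\mb g\|^2$. Moreover,
$\|\mb f\|\le\nu(\mb f)$ and $\|\mb S\|\le\nu(\mb S)$.
\item For a product $\mb S'\mb S$ or $\mb S'\mb f$, bounds multiply and costs add.
\item If the terms of a sum have bounds $\nu_p$, the sum has a sampler with bound
$\sum_p\nu_p$. It calls term $p$ with probability proportional to $\nu_p$.
\item If the entries of $\mb g$ have bounded cost, then
$\nu(\mb f\mb g^\top)\le\nu(\mb f)\|\mb g\|$.
\item Let $\mb f_j^2\le\nu^2\pi(j)$ for a distribution $\pi$. If sampling from $\pi$ and
evaluating $\pi(j)$ and $\mb f_j$ have bounded cost, then $\nu(\mb f)\le\nu$.
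\item A known vector with $O(H^{-d})$ nonzero entries has $\nu(\mb f)\le\|\mb f\|$. A known
matrix with boundedly many nonzero entries has $\nu(\mb S)\le\|\mb S\|_F$, its Frobenius norm.
\end{enumerate}
\end{lemma}

\begin{proof}
For 1, sum over the values of $j$, and note that
$|\mb g\cdot\mb S\mb x|\le\|\mb x\|(\sum_i\E_i[w^2\mb g_j^2])^{1/2}\le\nu\|\mb x\|\|\mb g\|$.
For 2, feed the output index of one sampler to the next and multiply the weights. Then
\[
\sum_i\sum_{l'}\E_i[w^21_{j=l'}]\,\E_{l'}[w'^21_{j'=l}]\le\nu^2\nu'^2.
\]
For 3, divide the weight by the probability of the chosen term. For 4, sample $\mb f$ and
multiply by $\mb g_i$. For 5, draw $j$ from $\pi$ and set $w=\mb f_j/\pi(j)$. For 6, apply 5
with $\pi(j)=\mb f_j^2/\|\mb f\|^2$, to the vector or to each column. An alias table
\cite{Vos} provides sampling at bounded cost after linear preprocessing.
\end{proof}

\subsection{Powers of banded matrices}

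Call a matrix \emph{$q$-banded} if its $(i,j)$ entry vanishes unless
\[
|\ell_i-\ell_j|\le q\qquad\text{and}\qquad|x_i-x_j|\le C_0\,2^{-\min(\ell_i,\ell_j)}.
\]
Here $C_0$ is fixed so that the second condition holds for all nonzero entries of $[\cA]$,
$[\cM]$ and $\mb N\mb N^\top$. A $q$-banded matrix has $O(2^{dq})$ nonzero entries per column.
The number of entries in a column of its $p$th power grows exponentially in $p$, yet
sampling that power loses only a polynomial factor in the bound.

\begin{lemma}\label{lem:band}
Let $\mb L$ be symmetric and $q$-banded, with entries of bounded cost and $\|\mb L\|\le\gamma$.
Then $\nu(\mb L^p)\lesssim q^{d+3}\gamma^p$ for $0\le p\le q$, where $q\ge1$.
\end{lemma}

\begin{proof}
The entry $(\mb L^p)_{ji}$ is a sum over paths $i=i_0,i_1,\dots,i_p=j$. Group the paths by the
first time $p'$ at which the level is smallest, and by the node $o=i_{p'}$. Before time $p'$ the
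levels exceed $\ell_o$, and afterwards they are at least $\ell_o$. With $\omega=(o,p')$ and the
unit vector $\mb e_o$, symmetry of $\mb L$ gives
\[
(\mb L^p)_{ji}=\sum_\omega\mb f^\omega_j\,\mb g^\omega_i,\qquad
\mb g^\omega=\big((\mb I-\Pi_{\ell_o})\mb L\big)^{p'}\mb e_o,\quad
\mb f^\omega=\big((\mb I-\Pi_{\ell_o-1})\mb L\big)^{p-p'}\mb e_o .
\]
Clearly $\|\mb f^\omega\|\|\mb g^\omega\|\le\gamma^p$, and both vectors can be computed at a
cost that depends only on $q$.

Each step of these paths has length at most $C_02^{-\ell_o}$. Hence $\mb f_i^\omega$ and
$\mb g_i^\omega$ both vanish unless $\omega$ belongs to
\[
\Omega_i=\{(o,p'):0\le p'\le p,\ \ \ell_i-pq\le\ell_o\le\ell_i,\ \
|x_i-x_o|\le C_0\,p\,2^{-\ell_o}\}.
\]
Each level contributes $O(q^d)$ nodes $o$, so $|\Omega_i|\le Q:=Cq^{d+3}$.

Given $i$, draw $\omega$ uniformly from $\Omega_i$. Then draw $j$ with probability
$(\mb f_j^\omega)^2/\|\mb f^\omega\|^2$, and return
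$w=|\Omega_i|\,\mb g_i^\omega\|\mb f^\omega\|^2/\mb f^\omega_j$. The mean is correct. The
output $l$ can occur only if $\mb f^\omega_l\ne0$, and so only if $\omega\in\Omega_l$. Therefore
\[
\sum_i\E_i[w^21_{j=l}]\le Q\sum_{\omega\in\Omega_l}\|\mb f^\omega\|^2\sum_i(\mb g_i^\omega)^2
\le Q^2\gamma^{2p}.\qedhere
\]
\end{proof}

\subsection{Distant levels and residuals}

Put $\sigma=\min(t,1/2)$. For $\tau\in\mesh_\ell$ we define a distribution $\pi_\tau$ on
the nodes of finer levels. Draw $g\ge1$ with probability proportional to $2^{-\sigma g}$.
Choose uniformly one of $d+2$ closed simplices: $\tau$ or one of its facets. Then choose a node
of $\mesh_{\ell+g}$ uniformly in that simplex, by rejection from a cube of barycentric
coordinates. Sampling from and evaluating $\pi_\tau$ have bounded cost. The element contains
$O(2^{dg})$ such nodes and a facet contains $O(2^{(d-1)g})$. Hence
\begin{equation}\label{eq:envelope}
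2^{-dg}\big(2^{-2tg}+1_{x_j\in\partial\tau}\big)\lesssim2^{-\sigma g}\pi_\tau(j)
\qquad\text{if }x_j\in\tau,\ \ell_j=\ell+g .
\end{equation}

\begin{lemma}\label{lem:far}
Let $\mb K=[\cA-z\cM]$ with $|z|\lesssim1$, and let $\mb K^q$ be obtained by deleting the entries
with $|\ell_i-\ell_j|>q$. Then $\nu(\mb K-\mb K^q)\lesssim2^{-\sigma q/4}$.
\end{lemma}

\begin{proof}
Each entry is computed from boundedly many element matrices on the finer of its two levels.
Let $\ell_j=\ell_i+g$ with $g\ge1$. Then $\mb K_{ji}=0$ unless $x_j$ lies in an element
$\tau\in\mesh_{\ell_i}$ with vertex $x_i$. By \eqref{eq:psi},
$|\mb K_{ji}|\lesssim2^{-dg/2}$. If $x_j$ is interior to $\tau$, then
$\supp\psi_j\subset\tau$, where $\nabla\psi_i$ is constant. As $\int\nabla\psi_j=0$, we may
replace $a$ by $a-a(x_j)$, and obtain $|\mb K_{ji}|\lesssim2^{-dg/2-tg}$. Let $\pi_i$ be the
average of the $\pi_\tau$ over the elements with vertex $x_i$. By \eqref{eq:envelope},
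\[
\mb K_{ji}^2\lesssim2^{-\sigma g}\pi_i(j).
\]
For given $j$ and $g$, only boundedly many $i$ on level $\ell_j-g$ have $x_j\in\supp\psi_i$.

Split $\mb K-\mb K^q$ into the part that increases the level and its transpose. For the
first, given $i$, draw $j$ from $\pi_i$. For the second, given $j$, draw $g$ with probability
proportional to $2^{-\sigma g/2}$, and then one of those indices $i$ uniformly. In both
cases the weight is the entry divided by its probability. For a fixed output index, the sums
of second moments are bounded by constant multiples of
\[
\sum_{g>q}2^{-\sigma g}\lesssim2^{-\sigma q}\qquad\text{and}\qquad
\sum_{j:\,\ell_j>\ell_i+q}2^{-\sigma(\ell_j-\ell_i)/2}\pi_i(j)\le2^{-\sigma q/2},
\]
respectively.
\end{proof}

\begin{lemma}\label{lem:res}
Let $v\in V_L$ with $\|v\|_V\lesssim1$, let $|\mu|\lesssim1$, and put $f=\cM(v,\cdot)$ and
$r=\cA(v,\cdot)-\mu f$. After preprocessing, the entries of $\mb f$ and $\mb r$ have bounded
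cost, and
\[
\nu(\mb r)\lesssim\|r\|_{V^*}+H^t,\qquad\nu\big((\mb I-\Pi_q)\mb f\big)\lesssim2^{-q/2}.
\]
\end{lemma}

\begin{proof}
The entries on levels up to $L$ are computed in advance, by assembly and restriction. They are
covered by rule 6 of Lemma~\ref{lem:rules}, since $\|\mb r\|\lesssim\|r\|_{V^*}$ and
$\|(\mb I-\Pi_q)\mb f\|\lesssim2^{-q}$. Any other entry needs boundedly many element matrices.

Let $\bar a$ be piecewise constant on $\mesh_L$ with $|a-\bar a|\lesssim H^t$, for instance the
elementwise mean. Let $J_F$ be the jump of the normal component of $\bar a\nabla v$ across an
interior facet $F$ of $\mesh_L$. Integration by parts gives
\begin{equation}\label{eq:ibp}
r(\varphi)=\sum_FJ_F\int_F\varphi+\int_D(a-\bar a)\nabla v\cdot\nabla\varphi+(b-\mu c)v\varphi .
\end{equation}
Define $\zeta_\tau^2=H^{2t}\|v\|_{H^1(\tau)}^2+H^d\sum_{F\subset\partial\tau}J_F^2$. These are
the usual residual indicators, and we bound them in the usual way \cite{Ver}. Let $\beta_F$ be
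the facet bubble function and insert $\varphi=H\sum_FJ_F\beta_F$ in \eqref{eq:ibp}. Both the
first term on the right and $\|\varphi\|_V^2$ are comparable to $H^d\sum_FJ_F^2$. Hence
\[
\sum_\tau\zeta_\tau^2\lesssim\|r\|_{V^*}^2+H^{2t}.
\]

Now let $\ell_j=L+g$ with $g\ge1$. We use \eqref{eq:psi} and the inverse estimate
$H^d\|v\|_{W^{1,\infty}(\tau)}^2\lesssim\|v\|^2_{H^1(\tau)}$. If $x_j$ is interior to
$\tau\in\mesh_L$, replacing $a$ by $a-a(x_j)$ gives
$\mb r_j^2\lesssim2^{-(d+2t)g}\zeta_\tau^2$. Otherwise $x_j$ lies on the boundary of every
element of $\mesh_L$ that contains it, and \eqref{eq:ibp} gives
$\mb r_j^2\lesssim2^{-dg}\sum_{\tau\ni x_j}\zeta_\tau^2$. In both cases \eqref{eq:envelope} yields
\[
\mb r_j^2\lesssim\sum_\tau\zeta_\tau^2\,\pi_\tau(j).
\]
Apply rule 5, drawing $\tau$ with probability proportional to $\zeta_\tau^2$ and then $j$ from
$\pi_\tau$. Similarly, for $\ell_j>\max(q,L)$,
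\[
\mb f_j^2\lesssim4^{-\ell_j}2^{-dg}\sum_{\tau\ni x_j}\|v\|_{L^2(\tau)}^2
\lesssim2^{-q}\sum_\tau\|v\|_{L^2(\tau)}^2\,\pi_\tau(j),
\]
and rule 5 applies again.
\end{proof}

\section{A sampled two-grid algorithm for eigenvalue problems}\label{sec:alg}

Fix $1\le k\le m$ and $\rho>0$, and suppose that
\begin{equation}\label{eq:gap}
\lambda_{m+1}-\lambda_k\ge\rho .
\end{equation}
This does not separate $\lambda_k$ from its neighbours. It holds for all admissible
coefficients once $m$ is large enough.

The input consists of $\cM$-orthonormal functions $v_1,\dots,v_m\in V_L$ and numbers
$0\le\mu_\alpha\lesssim1$. With the notation \eqref{eq:res}, we assume that for some
sufficiently small $\eta\ge H^t$,
\begin{equation}\label{eq:input}
\|r_\alpha\|_{V^*}\lesssim\eta,\qquad|\mu_k-\lambda_k|\lesssim\eta,\qquad
\cA(w,w)\ge(\lambda_{m+1}-C\eta)\|w\|_\cM^2\quad(w\in W).
\end{equation}
By Lemma~\ref{lem:ritz}, the Ritz pairs of $U\subset V_L$ satisfy this with
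$\eta^2=e(U)+H^{2t}$. The extra generality is needed for model (P). Note that
$\|v_\alpha\|_V\lesssim1$, since $\|v_\alpha\|_\cA^2=\mu_\alpha+r_\alpha(v_\alpha)$.

\subsection{Reduction to a coercive problem}

For $z\in Z:=[0,\mu_k+\rho/4]$ define the deflated form
\[
\cB_z(v,w)=\cA(v,w)-z\cM(v,w)+\sum_{\alpha=1}^m(z+1-\mu_\alpha)f_\alpha(v)f_\alpha(w).
\]
For a symmetric $m\times m$ matrix $G$, let $\Phi(G)$ be the $k$th smallest eigenvalue of
\[
\diag(\mu_\alpha)-I+\phi(G),\qquad\text{where }\phi(x)=1/\max(x,1/2).
\]
Since $\phi$ is $4$-Lipschitz, so is $\Phi$ with respect to the Frobenius norm. The next lemma is a
form of the Feshbach--Schur reduction.

\begin{lemma}\label{lem:schur}
For small $\eta$ we have $\lambda_k\in Z$ and $\cB_z(v,v)\eqsim\|v\|_V^2$ for all $z\in Z$. Define
\[
G(z)=I-R+E(z),\qquad R_{\alpha\beta}=r_\alpha(v_\beta),\qquad
E_{\alpha\beta}(z)=r_\alpha(\cB_z^{-1}r_\beta).
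\]
Then $\lambda_k=\Phi(G(\lambda_k))$, and $\|G(z)-G(z')\|_F\lesssim\eta^2|z-z'|$ on $Z$.
\end{lemma}

\begin{proof}
By \eqref{eq:gap} and \eqref{eq:input}, $\lambda_k\in Z$ and $\cA-z\cM$ is uniformly coercive on
$W$. By construction $\cB_zv_\alpha=f_\alpha+r_\alpha$. Write $v=u+w$ with
$u=\sum_\alpha\xi_\alpha v_\alpha$ and $w\in W$. Then
\[
\cB_z(v,v)=|\xi|^2+\sum_\alpha\xi_\alpha r_\alpha(u+2w)+(\cA-z\cM)(w,w),
\]
which gives coercivity for small $\eta$. As $\partial_z\cB_z$ is bounded, the Lipschitz estimate
follows.

Using $\cB_z^{-1}f_\alpha=v_\alpha-\cB_z^{-1}r_\alpha$ twice, we find
$f_\alpha(\cB_z^{-1}f_\beta)=G_{\alpha\beta}(z)$. Thus $G(z)^{-1}$ is the Schur complement of
$\cB_z$ obtained by eliminating $W$. The deflation term affects only the block of the $v_\alpha$.
So the Schur complement of $\cA-z\cM$ is
\[
\diag(\mu_\alpha)-I+G(z)^{-1}-zI .
\]
For $z=\lambda_k$, the form $\cA-z\cM$ has at most $k-1$ negative directions and at least $k$
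nonpositive ones. It is coercive on $W$, so by Sylvester's law of inertia the $k$th eigenvalue of
the Schur complement is zero. Finally, $\|G(z)-I\|\lesssim\eta$ gives $G(z)^{-1}=\phi(G(z))$.
\end{proof}

\subsection{Sampling the inverse}

\begin{proposition}\label{prop:inverse}
For $z\in Z$, the matrix $\mb B=[\cB_z]+\mb N\mb N^\top$ satisfies $\nu(\mb B^{-1})\lesssim1$.
The cost of the sampler is bounded uniformly in $z$, and the preprocessing does not depend on $z$.
\end{proposition}

\begin{proof}
The deflation term is not local, so we compare $\mb B$ with a local matrix. For any $\ell_0$,
\[
\mb x\cdot[\cM]\mb x\lesssim\|\Pi_{\ell_0}\mb x\|^2+4^{-\ell_0}\|\mb x\|^2 .
\]
By Lemma~\ref{lem:frame} for $\cA$, we can therefore fix $\ell_0$ and $C_1$ such that
$\mb C=\mb K+\mb N\mb N^\top+C_1\Pi_{\ell_0}$ is uniformly positive definite, where
$\mb K=[\cA-z\cM]$. By Lemmas~\ref{lem:frame} and~\ref{lem:schur}, so is $\mb B$. Choose
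constants $c_*>0$ and $\gamma_0<1$ with
$\|\mb I-c_*\mb B\|\le\gamma_0$ and $\|\mb I-c_*\mb C\|\le\gamma_0$.

For $q>\ell_0$ define
\begin{align*}
\mb L&=\mb I-c_*\big(\mb K^q+\mb N\mb N^\top+C_1\Pi_{\ell_0}\big),\\
\mb S&=\mb I-c_*\Big(\mb K^q+\mb N\mb N^\top
+\sum_\alpha(z+1-\mu_\alpha)(\Pi_q\mb f_\alpha)(\Pi_q\mb f_\alpha)^\top\Big),
\end{align*}
and write $\mb T=\mb I-c_*\mb B=\mb S+\mb D$. By Lemmas~\ref{lem:rules}, \ref{lem:far}
and~\ref{lem:res},
\[
\nu(\mb D)\le\epsilon_q:=C2^{-\sigma q/4},\qquad
\|\mb L\|,\ \|\mb S\|\le\gamma:=\gamma_0+\epsilon_q .
\]

Let $p\le q$. Lemma~\ref{lem:band} applies to $\mb L$. The matrix $\mb S-\mb L$ is supported on
levels up to $q$, and its rank is bounded independently of $q$. Hence
\[
\mb S^p-\mb L^p=\sum_{p'<p}\mb S^{p'}(\mb S-\mb L)\mb L^{p-1-p'}
\]
is supported on levels up to $q^2$, has rank $O(p)$ and has norm at most $2\gamma^p$. It can be
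computed at a cost that depends only on $q$, and its Frobenius norm is $O(\sqrt p\,\gamma^p)$.
Rules 3 and 6 now give $\nu(\mb S^p)\le Q\gamma^p$ with $Q=Cq^{d+3}$.

Expand $(\mb S+\mb D)^q$. A term with $l$ factors $\mb D$ contains $l+1$ powers of $\mb S$, whose
exponents add up to $q-l$. So
\[
\nu(\mb T^q)\le\sum_{l=0}^q\binom ql\epsilon_q^l\,Q^{l+1}\gamma^{q-l}
=Q\big(\gamma_0+(1+Q)\epsilon_q\big)^q .
\]
Since $Q$ is polynomial in $q$ and $\epsilon_q$ is exponentially small, this tends to zero. Fix $q$
so that it is at most $1/2$. Then
\[
\mb B^{-1}=c_*\sum_{p<q}\mb T^p\sum_{l\ge0}(\mb T^q)^l
\]
has a sampler with bound $O(1)$. It uses $l$ blocks $\mb T^q$ with probability $2^{-l-1}$, so its
expected cost is bounded.
\end{proof}

By Lemma~\ref{lem:res} and Proposition~\ref{prop:inverse}, $\nu(\mb B^{-1}\mb r_\beta)\lesssim\eta$.
A \emph{walk} for $E_{\alpha\beta}(z)$ draws $(j,w)$ from this sampler and returns
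$X=w\,r_\alpha(\psi_j)$. By Lemma~\ref{lem:frame} and rule 1,
\begin{equation}\label{eq:walk}
\E X=E_{\alpha\beta}(z),\qquad\E X^2\lesssim\eta^4,\qquad\text{expected cost }O(1).
\end{equation}
Algorithm~\ref{alg} uses these walks in a fixed point iteration for $\lambda_k$.

\begin{algorithm}[ht]
\caption{Sampled two-grid method}\label{alg}
Given $(\mu_\alpha,v_\alpha)_{\alpha\le m}$, $k$ and $n\ge1$:
\begin{algorithmic}[1]
\State compute the tables of Lemma~\ref{lem:res} and the matrix $R$
\Comment $R=0$ for Ritz pairs
\State $z_0\leftarrow\mu_k$ and $P\leftarrow\lceil\log_2n\rceil$
\For{$p=1,\dots,P$}
\State for $\alpha\le\beta$, let $\widehat E_{\alpha\beta}=\widehat E_{\beta\alpha}$ be the mean of
$2^p$ new walks for $E_{\alpha\beta}(z_{p-1})$
\State $z_p\leftarrow$ the point of $Z$ closest to $\Phi(I-R+\widehat E)$
\EndFor
\State \Return $\widehat\lambda_k=z_P$
\end{algorithmic}
\end{algorithm}

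\subsection{Cost \& error analysis}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{A1} and \eqref{eq:gap} hold. There is $e_0>0$ with the following
property. If $U\subset V_L$ has dimension $m$ and $e(U)+H^{2t}\le e_0$, then in model
\textup{(M)} Algorithm~\ref{alg}, applied to the Ritz pairs of $U$, has expected cost
$O(H^{-d}+n)$ and satisfies
\[
\big(\E|\widehat\lambda_k-\lambda_k|^2\big)^{1/2}\lesssim\big(e(U)+H^{2t}\big)\,n^{-1/2}.
\]
All constants depend only on $\mesh_0$, $t$, $\kappa$, $m$ and $\rho$.
\end{theorem}

\begin{proof}
There are $O(n)$ walks, which gives the cost. Let $\eta^2=e(U)+H^{2t}$ and
$\varepsilon_p=(\E|z_p-\lambda_k|^2)^{1/2}$, so that $\varepsilon_0\le\eta^2$. By
Lemma~\ref{lem:schur},
\[
|z_p-\lambda_k|\le4\|\widehat E-E(z_{p-1})\|_F+C\eta^2|z_{p-1}-\lambda_k| .
\]
Take $e_0$ so small that $C\eta^2\le1/2$, and apply \eqref{eq:walk} conditionally on $z_{p-1}$. This
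gives $\varepsilon_p\le\varepsilon_{p-1}/2+C\eta^22^{-p/2}$. By induction,
$\varepsilon_p\lesssim\eta^22^{-p/2}$.
\end{proof}

For $k=m=1$, with $\rho$ a lower bound for $\lambda_2-\lambda_1$, this is \eqref{eq:intro}. To
obtain a rate we need an approximation property. Suppose that for some $s\in(0,t]$,
\begin{equation}\label{eq:approx}
\|(T-T_\ell)f\|_V\lesssim2^{-s\ell}\|f\|_{L^2}\qquad\text{for all }f\in L^2(D).
\end{equation}
A suitable space $U$ is then found by nested iteration, as shown in Appendix~\ref{app:coarse}.

\begin{proposition}\label{prop:coarse}
Fix $k$, let $L$ be sufficiently large, and let \eqref{eq:approx} hold for $\ell\le L$. There is a
deterministic algorithm of cost $O(H^{-d})$ that finds $m$ with $k\le m\lesssim1$ and
$\lambda_{m+1}-\lambda_m\gtrsim1$, together with an $m$-dimensional space $U\subset V_L$ with
$e(U)\lesssim H^{2s}$. H\"older continuity of $a$ is not needed here.
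\end{proposition}

\begin{theorem}\label{thm:rates}
Fix $k\ge1$ and let Assumption~\ref{A1} hold. For every $n\ge1$, the eigenvalue $\lambda_k$ can be
computed at expected cost $O(n)$ with root-mean-square error
\begin{enumerate}
\item $O(n^{-2s/d-1/2})$ in model \textup{(M)}, if \eqref{eq:approx} holds for all $\ell$;
\item $O(n^{-2t/d-1/2})$ in model \textup{(M)}, under Assumption~\ref{A2};
\item $O(n^{-t/d-1/2})$ in model \textup{(P)}, under Assumption~\ref{A2}.
\end{enumerate}
Deterministic algorithms achieve the same bounds without the factor $n^{-1/2}$. No constant
depends on a spectral gap.
\end{theorem}

\begin{proof}[Proof of parts 1 and 2]
Take $H^{-d}\eqsim n$, with $H$ below a suitable constant, and combine
Proposition~\ref{prop:coarse} with Theorem~\ref{thm:main}. The deterministic algorithm returns
$\mu_k$.

For part 2 we verify \eqref{eq:approx} with $s=t$. Let $h=2^{-\ell}$ and $\|f\|_{L^2}=1$. Then $u=Tf$
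solves $-\nabla\cdot(a\nabla u)=g$ with $\|g\|_{L^2}\lesssim1$. The function
$\tilde a(x)=\inf_{x'}\big(a(x')+\kappa h^{t-1}|x-x'|\big)$ satisfies $\tilde a\ge\kappa^{-1}$,
$|a-\tilde a|\le\kappa h^t$ and $|\nabla\tilde a|\le\kappa h^{t-1}$. Let $\tilde u\in V$ solve
$-\nabla\cdot(\tilde a\nabla\tilde u)=g$. Then $\|u-\tilde u\|_V\lesssim h^t$ and
$\|\Delta\tilde u\|_{L^2}\lesssim h^{t-1}$. By convexity, $\|\tilde u\|_{H^2}\lesssim h^{t-1}$
\cite{Gri}. So $\tilde u$ is within $O(h^t)$ of $V_\ell$, and C\'ea's lemma finishes the proof.
\end{proof}

\subsection{Using point values only}

\begin{proof}[Proof of part 3 of Theorem~\ref{thm:rates}]
Again let $H^{-d}\eqsim n$. Let $\bar a,\bar b$ be the piecewise constant interpolants at the
barycentres of $\mesh_L$, and mark the corresponding objects by a bar. The forms $\cA$ and
$\bar\cA$ differ by $O(H^t)$. So do the solution operators and each fixed eigenvalue. By C\'ea's lemma
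the barred problem satisfies \eqref{eq:approx} with $s=t$ for $\ell\le L$. Its element matrices on
these levels cost $O(H^{-d})$ in total.

Apply Proposition~\ref{prop:coarse} and Lemma~\ref{lem:ritz} to the barred problem. The resulting
pairs $(\mu_\alpha,v_\alpha)$ satisfy \eqref{eq:input} for the true problem with $\eta=H^t$, and
\eqref{eq:gap} holds with $\rho\gtrsim1$. In particular, $\mu_k$ gives the deterministic bound.

A \emph{one-point estimate} of an integral is the volume of the domain times the integrand at a
uniformly distributed point. Whenever a weight is an entry divided by a known probability, we may
replace the entry by an independent unbiased estimate. Its second moment then takes the place of
the squared entry. The same applies to the last factor $r_\alpha(\psi_j)$ of a walk. As
$c\equiv1$, unknown integrals occur in only four places.

\emph{(i) Entries of $\mb K-\mb K^q$, and entries of $\mb r_\alpha$ on levels above $L$.}
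In Lemmas~\ref{lem:far} and~\ref{lem:res} these were written as known jump terms plus integrals over
$\supp\psi_j$. The integrals were bounded by the volume times the supremum of the integrand. Their
one-point estimates obey the same bounds.

\emph{(ii) Entries of $\mb r_\alpha$ on levels up to $L$.} Write
\[
r_\alpha(\psi_j)=\bar r_\alpha(\psi_j)+\int_{\supp\psi_j}(a-\bar a)\nabla v_\alpha\cdot\nabla\psi_j
+(b-\bar b)v_\alpha\psi_j .
\]
With a one-point estimate of the integral, \eqref{eq:psi} bounds the second moment by a multiple of
$\bar r_\alpha(\psi_j)^2+H^{2t}\|v_\alpha\|^2_{H^1(\supp\psi_j)}$. These numbers can be tabulated
at cost $O(H^{-d})$, and their sum is $O(LH^{2t})$. We draw $j$ in proportion to them.

\emph{(iii) Entries of $\mb K^q$.} In the $(i,j)$ entry, replace $a$ and $b$ by their piecewise
constant interpolants on level $\max(\ell_i,\ell_j)+q'$. This gives a symmetric $q$-banded matrix
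with entries of bounded cost, which we use in $\mb L$ and $\mb S$. Each entry of the difference has
a one-point estimate, on the support of the finer function, that is $O(2^{-tq'})$. Drawing one of
the $O(2^{dq})$ entries of a column uniformly gives a sampler with bound $O(2^{dq-tq'})$. We choose
$q'$ so that this is at most $2^{-\sigma q/4}$, and add the difference to $\mb D$. The proof of
Proposition~\ref{prop:inverse} is then unchanged.

\emph{(iv) The matrix $R$.} We have
$R_{\alpha\beta}=\int_D(a-\bar a)\nabla v_\alpha\cdot\nabla v_\beta+(b-\bar b)v_\alpha v_\beta$.
Draw $\tau\in\mesh_L$ with probability proportional to $\sum_\alpha\|v_\alpha\|_{H^1(\tau)}^2$, and
divide the one-point estimate on $\tau$ by this probability. The result is unbiased and $O(H^t)$.
In step $p$ of the algorithm we replace $R$ by the mean of $2^p$ such estimates.

A walk now has standard deviation $O(LH^{2t})$, which is $O(H^t)$. The recursion in the proof of
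Theorem~\ref{thm:main} becomes $\varepsilon_p\le\varepsilon_{p-1}/2+CH^t2^{-p/2}$, with
$\varepsilon_0\lesssim H^t$. Hence the error is $O(H^tn^{-1/2})$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We follow Bakhvalov's method of random bumps \cite{Bak}. The eigenvalue cannot simply be linearised,
since for large $d$ the remainder exceeds the bound to be proved. We use concavity and
monotonicity instead.

\begin{theorem}\label{thm:lower}
Consider any algorithm for $\lambda_1$, adaptive or not, that makes at most $n\ge1$ queries in
expectation. Its worst-case root-mean-square error under Assumption~\ref{A2} is
$\gtrsim n^{-2t/d-1/2}$ in model \textup{(M)} and $\gtrsim n^{-t/d-1/2}$ in model \textup{(P)}.
For deterministic algorithms the bounds are $n^{-2t/d}$ and $n^{-t/d}$. In model \textup{(P)} they
hold already for $a\equiv1$.
\end{theorem}

\begin{proof}
\emph{The inputs.} Let $u^0>0$ be the normalised first eigenfunction for $a=b=c=1$. Choose $x^0\in D$
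with $g:=\nabla u^0(x^0)\ne0$, and a small ball $D_0\subset D$ around $x^0$. It contains
$K\eqsim H^{-d}$ elements $\tau\in\mesh_L$. We take $H$ small, with $4n\le K\lesssim n$.

Fix a smooth $\chi\ne0$ with support in the unit ball. In model (M) let $\chi$ be orthogonal to affine
functions, and in model (P) let $\chi\ge0$. Let $\chi_\tau$ be a translate of
$\chi(\cdot/(c_0H))$ supported inside $\tau$. For $\xi\in\{-1,0,1\}^K$ put
\begin{align*}
\text{(M):}\quad&a=1+\sum_\tau\xi_\tau\varphi_\tau,&&\varphi_\tau=c_1H^{1+t}g\cdot\nabla\chi_\tau,
&&\Delta=H^{2t+d},\\
\text{(P):}\quad&b=1+\sum_\tau\xi_\tau\varphi_\tau,&&\varphi_\tau=c_1H^t\chi_\tau,
&&\Delta=H^{t+d},
\end{align*}
and let the other coefficients be $1$. For small $c_1$ these inputs are admissible. In model (M) the
moments of $\varphi_\tau$ up to degree two vanish. So in both models a query depends on at most
one coordinate of $\xi$, and we may assume that it reveals this coordinate.

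Let $(\lambda(\xi),u)$ be the first eigenpair, with $u>0$. Then $\|u-u^0\|_{H^1}\lesssim H^t$. For a
small constant $\epsilon$, call $\tau$ \emph{good} for $\xi$ if
\[
\|\nabla u-g\|_{L^2(\tau)}+\|u-u^0(x^0)\|_{L^2(\tau)}\le\epsilon H^{d/2}.
\]
Choose $D_0$ so small that this holds with $\epsilon/2$ for $u=u^0$ and every $\tau$. Then for any $\xi$
only $O(H^{2t-d})$ elements are not good, which is at most $K/12$ for small $H$.

\emph{Differences.} Let $S$ be a set of good elements on which $\xi$ vanishes. We claim that
\begin{equation}\label{eq:diff}
\text{(M):}\ \ 2\lambda(\xi)-\lambda(\xi+1_S)-\lambda(\xi-1_S)\gtrsim|S|\Delta,\qquad
\text{(P):}\ \ \lambda(\xi)-\lambda(\xi-1_S)\gtrsim|S|\Delta .
\end{equation}
Put $\varphi=\sum_{\tau\in S}\varphi_\tau$. In model (P), the trial function $u$ shows that the
difference is at least $\int\varphi u^2\gtrsim|S|\Delta$. In model (M), let
$w_0=c_2H^{1+t}\sum_{\tau\in S}\chi_\tau$ and $w=w_0-\cM(u,w_0)u$. Adding the Rayleigh quotients of
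$u\mp w$ for the coefficients $a\pm\varphi$ gives
\[
2\lambda(\xi)-\lambda(\xi+1_S)-\lambda(\xi-1_S)\ge
\frac{4\int\varphi\nabla u\cdot\nabla w-2(\cA-\lambda(\xi)\cM)(w_0,w_0)}{1+\|w\|_\cM^2}.
\]
Here $(\cA-\lambda(\xi)\cM)(w_0,w_0)\lesssim c_2^2|S|\Delta$ and $\|w\|_\cM\le1$. As the elements are good,
$\int\varphi\nabla u\cdot\nabla w_0\ge c_2(c_3-C\epsilon)|S|\Delta$ with $c_3>0$. Moreover,
$|\cM(u,w_0)\int\varphi|\nabla u|^2|\lesssim c_2H|S|\Delta$. Choosing $\epsilon$, $c_2$ and $H$ small
proves \eqref{eq:diff}.

\emph{Deterministic algorithms.} Run the algorithm on $\xi=0$, and let $S$ be the set of unread
coordinates. Then $|S|\ge K/2$, and the output is the same for $0$ and $\pm1_S$. By \eqref{eq:diff} the
error is $\gtrsim K\Delta$, as claimed.

\emph{Randomised algorithms.} Let $\xi$ be uniformly distributed. With probability at least $1/2$, the
set $S$ of unread coordinates has $|S|\ge K/2$. Condition on the random numbers and the revealed
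coordinates of such a run. The output is then fixed, and the $\xi_\tau$ with $\tau\in S$ are still
independent and uniform.

Let $\delta_\tau(\xi)$ be the left side of \eqref{eq:diff} for the set $\{\tau\}$, after setting
$\xi_\tau$ to zero. It is nonnegative, because $\lambda_1$ is concave in $a$ and increasing in $b$. On
average, at least $|S|/3-K/12\ge K/12$ elements of $S$ are good and have $\xi_\tau=0$. Hence
$\sum_{\tau\in S}\E\delta_\tau\gtrsim K\Delta$.

The functions $\E[\lambda\,|\,\xi_\tau]-\E\lambda$ are the orthogonal projections of
$\lambda-\E\lambda$ onto mutually orthogonal spaces. Each is a function on three points, with a first or
second difference equal to $\pm\E\delta_\tau$. By the inequalities of Bessel and Cauchy--Schwarz,
\[
\operatorname{Var}\lambda\gtrsim\sum_{\tau\in S}(\E\delta_\tau)^2\gtrsim K\Delta^2 .
\]
The mean-square error, averaged over $\xi$, is therefore $\gtrsim K\Delta^2$. Since
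$K\eqsim H^{-d}\eqsim n$, the theorem follows.
\end{proof}

If $\chi$ has more vanishing moments, the proof also covers queries for moments of any fixed degree.
Elements of a higher fixed degree therefore cannot improve these rates.

\section{Application to random eigenvalue problems}\label{sec:mean}

We return to the problem of \cite{GS1,GS2}. Write $\bsa=(a,b)$, with the norm
$\|\bsa\|=\|a\|_{C^{0,t}(\overline D)}+\|b\|_{L^\infty}$, and keep $c$ fixed. Let
\begin{equation}\label{eq:affine}
\bsa(\bsy)=\bsa_0+\sum_{j\ge1}y_j\bsa_j,\qquad\|\bsa_j\|\le\kappa j^{-\theta}\quad(j\ge1),
\end{equation}
where the $y_j$ are independent and uniform on $[-\frac12,\frac12]$. A query now concerns $c$ or a
single term $\bsa_j$, so the cost of summing the expansion is counted.

\begin{theorem}\label{thm:mean}
Let $(\bsa(\bsy),c)$ satisfy Assumption~\ref{A2} for all $\bsy$, and let \eqref{eq:affine} hold with
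$\theta>\max(1,t/d+1/2)$. For every $\delta>0$ and $0<\varepsilon<1$, the expectation
$\E_{\bsy}[\lambda_1]$ can be computed in model \textup{(M)} with root-mean-square error $\varepsilon$
at expected cost
\[
O\big(\varepsilon^{-2d/(d+4t)-\delta}\big).
\]
In the worst case and for small $\varepsilon$, every randomised algorithm has cost
$\gtrsim\varepsilon^{-2d/(d+4t)}$, and every deterministic one has cost $\gtrsim\varepsilon^{-d/(2t)}$.
\end{theorem}

In \cite{GS1,GS2}, the norms $\|a_j\|_{L^\infty}$ and $\|b_j\|_{L^\infty}$ are $p$-summable and the
norms $\|\nabla a_j\|_{L^\infty}$ are $q$-summable, for some $p,q<1$. When the terms are ordered by
size, this gives \eqref{eq:affine} with $t=1$ and $\theta=1/\max(p,q)>1$. For $d=2,3$ the theorem thus
covers all $p,q<1$.

We first record that $F(\bsa)=\lambda_1$ is uniformly analytic. The gap $\lambda_2-\lambda_1$ is bounded
below under Assumption~\ref{A2}, by a compactness argument like that of \cite{GGKSS}. Indeed, any
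sequence of admissible coefficients has a subsequence along which $a$ converges uniformly and $b,c$
converge weakly-$*$. Both forms then converge in norm on $V\times V$, so the eigenvalues converge, and
$\lambda_1$ is simple in the limit. Analytic perturbation theory \cite[Ch.~VII]{Kat} (see also
\cite{AS}) now gives $r\in(0,1/(2\kappa)]$ such that $F$ extends holomorphically, with a uniform bound,
to the closed complex ball of radius $2r$ around each $\bsa(\bsy)$. At real points the extension equals
$\lambda_1$.

The output of Algorithm~\ref{alg} is not a smooth function of $\bsy$, so we apply quadrature to $F$
itself and control the weights. The following lemma is proved in Appendix~\ref{app:cub}. As in
\cite{ZS}, the factor two in its exponent comes from the vanishing odd moments of the $y_j$.

\begin{lemma}\label{lem:cub}
Let $1<\theta'<\theta$, $0<\delta<1$ and $N\ge2$. There are a distribution $\pi$ on a countable set of
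indices $\bsk$, and quadrature rules $Q_{\bsk}$, such that
\[
\Big|\E_{\bsy}[F]-\sum_{\bsk}Q_{\bsk}F\Big|\lesssim N^{-3}.
\]
The absolute values of the weights of $Q_{\bsk}$ sum to $O(N^\delta\pi(\bsk)^{2\theta'})$. It has
$O(N^\delta)$ nodes, each of which is a real combination of $O(\log N)$ terms $\bsa_j$ and lies within
distance $r$ of some $\bsa(\bsy)$. Sampling from $\pi$, evaluating $\pi(\bsk)$ and constructing
$Q_{\bsk}$ cost $O(N^\delta)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
The lower bounds follow from Theorem~\ref{thm:lower} with $\bsa_j=0$ for $j\ge1$. For the upper bound put
$\varrho=2t/d+1/2<3$, and choose $\theta'\in(1,\theta)$ with $4\theta'\ge2\varrho+1$.

At every node $(a,b)$, the coefficients $(a,b+c,c)$ satisfy Assumption~\ref{A2} with $3\kappa$ in place of
$\kappa$, and their smallest eigenvalue is $F+1$. So Theorem~\ref{thm:rates} computes $F$ with error
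$O(2^{-\varrho i})$ at cost $O(2^i\log N)$. For $0\le i\le I=\lceil\log_2N\rceil$, let $Y_{\bsk,i}$ be
$Q_{\bsk}$ applied to one fixed realisation of these approximations. It is computed only when needed. Put
$Y_{\bsk,-1}=0$ and $X_{\bsk,i}=Y_{\bsk,i}-Y_{\bsk,i-1}$. Then
\[
\E X_{\bsk,i}^2\lesssim N^{2\delta}\pi(\bsk)^{4\theta'}2^{-2\varrho i}.
\]

We sample this telescoping sum, in the spirit of \cite{RG}. For each $i$, draw a Poisson number of indices
from $\pi$, with mean $N2^{-i}$, and let $S_i$ be the set of distinct values. The events $\bsk\in S_i$ are
independent and have probabilities $1-e^{-\Lambda_{\bsk,i}}$, where
$\Lambda_{\bsk,i}=N2^{-i}\pi(\bsk)$. Return
\[
Y=\sum_{i=0}^I\sum_{\bsk\in S_i}\frac{X_{\bsk,i}}{1-e^{-\Lambda_{\bsk,i}}}.
\]
The expected cost is $O(N^{1+2\delta})$.

Given the $X_{\bsk,i}$, the mean of $Y$ is $\sum_{\bsk}Y_{\bsk,I}$, which has root-mean-square error
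$O(N^{\delta-\varrho})$. Since $2\varrho\ge1$, we have $e^\Lambda-1\gtrsim\Lambda^{2\varrho}$ for all
$\Lambda>0$. The expected conditional variance is therefore
\[
\sum_{i,\bsk}\frac{\E X_{\bsk,i}^2}{e^{\Lambda_{\bsk,i}}-1}
\lesssim N^{2\delta-2\varrho}\sum_{i,\bsk}\pi(\bsk)^{4\theta'-2\varrho}
\le(I+1)N^{2\delta-2\varrho}.
\]
So the error is $O(N^{2\delta-\varrho})$. As $\delta$ is arbitrary and $1/\varrho=2d/(d+4t)$, the theorem
follows.
\end{proof}

\section{Conclusion}

For piecewise H\"older diffusion coefficients, the fine-mesh correction of a two-grid eigensolver can be
sampled at bounded cost per sample, in any dimension. On convex polytopes with H\"older coefficients this
determines the randomised complexity of the smallest eigenvalue up to constants. It also determines the cost
exponent for its expectation under the decay condition of Theorem~\ref{thm:mean}. We have not proved lower
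bounds for higher eigenvalues, nor removed the loss $\delta$ for the expectation. The main practical question
is whether the blocks of Lemma~\ref{lem:band} can be replaced by a construction with moderate constants.

\appendix

\section{Proof of Proposition~\ref{prop:coarse}}\label{app:coarse}

By comparison with the Laplacian, there is a constant $m_1$ with $\lambda_{m_1}\ge\lambda_k+1$. So one of the
gaps between these eigenvalues is at least $1/m_1$. By \eqref{eq:approx}, the first $m_1$ FE eigenvalues on
a sufficiently fine level $\ell$ have errors $O(2^{-2s\ell})$ \cite{BO}. Solve the FE EVP on a large fixed level
$\ell_*$, and choose $m\in[k,m_1)$ with the largest discrete gap. Then
$\lambda_{m+1}-\lambda_m\ge1/(2m_1)$.

Let $P$ be the spectral projection onto $u_1,\dots,u_m$. For an $m$-dimensional space $U$ put
\[
\vartheta(U)=\sup_{0\ne v\in U}\frac{\|(I-P)v\|_\cA}{\|Pv\|_\cA}.
\]
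Applying the min-max principle to the $v\in U$ with $Pv\in\operatorname{span}(u_1,\dots,u_\alpha)$ gives
$\mu_\alpha\le(1+\vartheta(U)^2)\lambda_\alpha$. Thus $e(U)\lesssim\vartheta(U)^2$. Conversely, the numbers
$p_l=\sum_\alpha\cM(v_\alpha,u_l)^2$ lie in $[0,1]$ and sum to $m$, so
\[
e(U)=\sum_{l>m}\lambda_lp_l-\sum_{l\le m}\lambda_l(1-p_l)\ge\sum_{l>m}(\lambda_l-\lambda_m)p_l
\gtrsim\sum_\alpha\|(I-P)v_\alpha\|_\cA^2 .
\]
Hence the first $m$ FE eigenfunctions on level $\ell_*$ span a space with $\vartheta\lesssim2^{-s\ell_*}$.

Given $U\subset V_\ell$ with small $\vartheta(U)$, we perform one step of inexact inverse iteration. For each
Ritz pair, approximate $\mu_\alpha T_\ell v_\alpha$ by the BPX iteration, started at $v_\alpha$, and reduce the
error by a small fixed factor $\epsilon$. By Lemma~\ref{lem:ritz}, the initial error is at most
$\|v_\alpha-\mu_\alpha Tv_\alpha\|_\cA\lesssim\vartheta(U)$. So the results $v_\alpha'$ satisfy
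\[
\|v'_\alpha-\mu_\alpha Tv_\alpha\|_\cA\lesssim\epsilon\,\vartheta(U)+2^{-s\ell}.
\]
The $\mu_\alpha Tv_\alpha$ are close to the $v_\alpha$, and so form a uniformly stable basis of $TU$. Moreover,
$\vartheta(TU)\le(\lambda_m/\lambda_{m+1})\vartheta(U)$. For small $\epsilon$, the span $U'$ of the $v'_\alpha$
therefore satisfies
\[
\vartheta(U')\le\gamma_1\vartheta(U)+C2^{-s\ell}
\]
with a constant $\gamma_1<1$.

On each level $\ell=\ell_*+1,\dots,L$ take $p$ such steps, where $\gamma_1^p\le1/4$. If $\ell_*$ is large, then
$\vartheta$ stays small throughout. Its values at the end of the levels satisfy
$\vartheta_\ell\le\vartheta_{\ell-1}/4+C2^{-s\ell}$. Hence $\vartheta_L\lesssim H^s$ and $e(U)\lesssim H^{2s}$.
The cost is $O(\sum_{\ell\le L}2^{d\ell})=O(H^{-d})$.\qed

\section{Proof of Lemma~\ref{lem:cub}}\label{app:cub}

Put $\epsilon=\delta/9$, $P=\lceil8\log N\rceil$ and $\beta=\theta/\theta'-1>0$. For $J\ge1$ define
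\[
\pi_j=\Big(\frac J{j-1}\Big)^\beta-\Big(\frac Jj\Big)^\beta\ge\beta J^\beta j^{-\theta/\theta'},\qquad j>J.
\]
This is the law of $\lceil J\xi^{-1/\beta}\rceil$ for $\xi$ uniform on $(0,1)$. By \eqref{eq:affine} we can write
$\bsa_j=B\pi_j^{\theta'}\bse_j$, where $\|\bse_j\|\le1$ and $B=\kappa(\beta J^\beta)^{-\theta'}$. Fix $J$,
independently of $N$, so that $B\le r\min(e^{-1/\epsilon},\epsilon/e)$.

\emph{The first $J$ variables.} By analyticity, a tensor Gauss rule with $O(P^J)$ nodes integrates over
$y_1,\dots,y_J$ with error $O(e^{-P})$. Its weights are positive and sum to one. We construct the rules below
for each Gauss node $\bsa=\bsa_0+\sum_{j\le J}y_j\bsa_j$, and then average with these weights.

\emph{The remaining variables.} Let $F_n$ be the symmetric $n$-linear form in the Taylor series of $F$ at $\bsa$.
Since $\|\sum_{j>J}y_j\bsa_j\|\le B$, the terms of order $n>\epsilon P$ contribute $O(e^{-P})$. In the other
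terms, only even powers of the $y_j$ have nonzero mean. Their expectation is
\[
\sum_{|\bsk|\le\epsilon P/2}W_{\bsk}F_{2|\bsk|}[\bse^{2\bsk}],\qquad
W_{\bsk}=\frac{(2|\bsk|)!}{(2\bsk)!}\,\E[\bsy^{2\bsk}]\,B^{2|\bsk|}\prod_j\pi_j^{2\theta'k_j}.
\]
Here $\bsk=(k_j)_{j>J}$ is a multi-index, and $\bse^{2\bsk}$ lists each $\bse_j$ exactly $2k_j$ times. Let
$\pi'(\bsk)=(|\bsk|!/\bsk!)\prod_j\pi_j^{k_j}$, which is a multinomial distribution for each value of $|\bsk|$.
From $(2l)!\le4^ll!^2$, $(2\bsk)!\ge\bsk!^2$, $|y_j|\le1/2$ and $\theta'>1$ we obtain
\begin{equation}\label{eq:W}
0\le W_{\bsk}\le B^{2|\bsk|}\pi'(\bsk)^{2\theta'}.
\end{equation}

\emph{Difference formulas.} The term $\bsk=0$ is $F(\bsa)$. For $n=2|\bsk|>0$, list the directions as
$\bse^{(1)},\dots,\bse^{(n)}$. By polarisation,
\[
F_n[\bse^{2\bsk}]=\frac{(n/r)^n}{2^nn!}\sum_{\varsigma\in\{\pm1\}^n}\varsigma_1\cdots\varsigma_n\,
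\frac{g_\varsigma^{(n)}(0)}{n!},\qquad
g_\varsigma(\zeta)=F\Big(\bsa+\frac{\zeta r}n\sum_{l=1}^n\varsigma_l\bse^{(l)}\Big).
\]
Each $g_\varsigma$ is holomorphic and uniformly bounded for $|\zeta|\le2$. Replace it by its interpolant at the $P$
Chebyshev points in $[-1,1]$, and multiply the resulting formula by $W_{\bsk}$. This defines $Q_{\bsk}$.

The interpolant of data bounded by one has Chebyshev coefficients bounded by two. The Chebyshev polynomials of
degree less than $P$ are bounded by $e^{P|\zeta|}$. Cauchy's estimate on $|\zeta|=\epsilon$ therefore shows that
the weights for the $n$th Taylor coefficient have absolute sum at most $2Pe^{\epsilon P}\epsilon^{-n}$. Using
$n^n/n!\le e^n$, \eqref{eq:W} and the choice of $B$, the weights of $Q_{\bsk}$ have absolute sum at most
\[
2Pe^{\epsilon P}\Big(\frac{eB}{r\epsilon}\Big)^n\pi'(\bsk)^{2\theta'}\le2Pe^{\epsilon P}\pi'(\bsk)^{2\theta'}.
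\]
Interpolation is exact for the Taylor polynomial of $g_\varsigma$ of degree $P-1\ge n$, which is within
$O(2^{-P})$ of $g_\varsigma$ on $[-1,1]$. Summing over $\bsk$, the total error is
$O(P^2e^{\epsilon P}2^{-P})=O(N^{-3})$.

Finally, let $\pi$ be the law obtained by drawing $|\bsk|\le\epsilon P/2$ uniformly and then $\bsk$ from $\pi'$. Then
$\pi'\le P\pi$. Each rule has $O(P^{J+1}2^{\epsilon P})$ nodes, and each node involves at most $J+1+\epsilon P$
terms. Since $P^Ce^{\epsilon P}\lesssim N^\delta$ for every fixed $C$, all the claims follow.\qed

\end{document}
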